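# The Size of Minimal Counterexamples for Synchronous Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A synchronous reinforcement learning (RL) algorithm may converge for every single transition and yet diverge for two (Merke & Schoknecht, 2004). In this paper we determine how many transitions can be needed before divergence appears. For the algorithms of (Schoknecht & Merke, 2003) with $F$ linear features, every divergent set of transitions contains at most $\max\{F,2F-3\}$ transitions that diverge after reweighting. This adapts a known bound for matrix polytopes. Our main result is that the bound is attained for every $F$, although each transition contributes only a matrix of rank one. For $F\ge3$ and every discount factor $\gamma\in(0,1)$ we construct features and $2F-3$ weighted transitions on which TD(0) diverges exponentially, while it converges for small step sizes on every proper subset under all weights. The same holds for the uniform RL algorithm on one simplex if $F\ge4$ and $\gamma\ge1-1/(3F)$. Finally, for every $\gamma\in(0,1)$ and infinitely many $m$ we give a finite state space with at most $m+2$ features on which TD(0) converges for *arbitrary* $m-1$ weighted transitions, but not for $m$.

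## 1. Introduction

A basic task in reinforcement learning (RL) is to estimate the value function of a fixed policy from observed transitions. In large problems the value function is represented as a linear combination of $F$ features. A *synchronous* algorithm computes a correction of the coefficients for each stored transition and applies the sum of these corrections. A transition may be stored several times or replayed with its own priority, so in general the sum is weighted.

The TD(0) algorithm (Sutton, 1988) converges when the weights come from the stationary distribution of the policy (Tsitsiklis & Van Roy, 1997). For other data it can diverge, and the familiar counterexamples are small (Baird, 1995; Tsitsiklis & Van Roy, 1997). This suggests testing an algorithm on a few transitions at a time.

In (Schoknecht & Merke, 2003) a class of synchronous algorithms was written as matrix iterations of a common form. In (Merke & Schoknecht, 2002) such algorithms were tested on single transitions, and the uniform RL algorithm for grid based approximators was shown to pass the test. In (Merke & Schoknecht, 2004) an exact spectral criterion for convergence was proved and used to show that the uniform RL algorithm fails for two transitions. Exact criteria for TD(0) and related methods are also given in (Wu et al., 2025). These criteria decide one weighted data set. They do not say whether a test with two, or three, or $F$ transitions would be conclusive.

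The closest earlier result comes from robust control. For $F\ge3$, a polytope of real $F\times F$ matrices is Hurwitz stable if its faces of dimension $2F-4$ are, and for general polytopes this dimension cannot be lowered (Cobb & DeMarco, 1989). We adapt their upper bound to RL iterations, which may be singular, and obtain that $\max\{F,2F-3\}$ transitions give a conclusive test. Their lower bound does not carry over. The vertices of their polytopes are Hurwitz stable and thus have full rank, whereas a transition contributes a matrix of rank at most one. Splitting the vertices into rank one terms creates new subsets, about which their result says nothing.

Our main theorem shows that rank one terms attain the bound nevertheless. We apply it to TD(0) and to the uniform RL algorithm. The counterexample of (Merke & Schoknecht, 2004), with two features and two transitions, thereby becomes one member of a sequence of counterexamples of the largest possible minimal size. These examples concern the subsets of a fixed list of transitions. A second construction admits all transitions between the given states, and shows that TD(0) can still require at least $F-2$ of them.

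## 2. Divergence Results

Let $m$ pairs $(c_i,a_i)$ of vectors in $\mathbb R^F$ be given. For weights $\mu\in\mathbb R^m_{\ge0}$, rewards $\rho_i\in\mathbb R$ and a step size $\alpha>0$ we study the iteration

$$w(k+1)=(I-\alpha M_\mu)w(k)+\alpha\sum_i\mu_i\rho_ic_i,\qquad M_\mu=\sum_i\mu_ic_ia_i^\top. \tag{1}$$

We write $\operatorname{supp}\mu=\{i\mid\mu_i>0\}$ and $U_\mu=\operatorname{span}\{c_i\mid\mu_i>0\}$. The space $U_\mu$ contains the range of $M_\mu$ and is therefore invariant. Eigenvectors are taken in the complexification. The unit vectors are $e_j$, the vector of ones is $\mathbf 1$, and the imaginary unit is $\mathrm i$. We define

$$\begin{aligned}
\texttt{Stable}(\mu)&:\Longleftrightarrow\text{ all eigenvalues of }M_\mu|_{U_\mu}\text{ have positive real part},\\
\texttt{ExpDiv}(\mu)&:\Longleftrightarrow M_\mu\text{ has an eigenvalue with negative real part}.
\end{aligned}$$

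The zero weight counts as stable. Eigenvectors of nonzero eigenvalues lie in $U_\mu$, so $\texttt{ExpDiv}(\mu)\Rightarrow\neg\texttt{Stable}(\mu)$. The next proposition is the form in which we need the criterion of (Merke & Schoknecht, 2004).

**Proposition 1** *If $\texttt{Stable}(\mu)$ holds, then for all sufficiently small $\alpha$ iteration (1) converges for all rewards and start values. Otherwise, for every $\alpha>0$ there are rewards and a start value for which it is unbounded. If $\texttt{ExpDiv}(\mu)$ holds, it grows exponentially for every $\alpha>0$, all rewards and almost all start values.*

*Proof:* The difference $w(k)-w(0)$ obeys an affine iteration in $U_\mu$ with linear part $I-\alpha M_\mu|_{U_\mu}$. In the stable case this map has spectral radius below one for small $\alpha$.

An eigenvalue $\lambda\ne0$ with $\operatorname{Re}\lambda\le0$ satisfies $|1-\alpha\lambda|>1$. Applying a left eigenvector to (1) shows exponential growth for all start values outside a proper affine subspace.

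If $M_\mu|_{U_\mu}$ is singular, take a nonzero linear form $f$ on $U_\mu$ that vanishes on $M_\mu U_\mu$. Choose the rewards such that the constant term $b$ of (1) has $f(b)\ne0$. From $w(0)=0$ we obtain $f(w(k))=kf(b)$. ♢

We begin with the upper bound. The count $2F-4$ in the last case of its proof is that of (Cobb & DeMarco, 1989). Put

$$N(F)=\max\{F,\,2F-3\}.$$

**Theorem 1** *If $\texttt{Stable}(\mu)$ fails, then $\texttt{Stable}(\nu)$ fails for some $\nu\ge0$ with $\operatorname{supp}\nu\subset\operatorname{supp}\mu$ and $|\operatorname{supp}\nu|\le N(F)$. If $M_\mu|_{U_\mu}$ has a real eigenvalue $\lambda\le0$, one can achieve $|\operatorname{supp}\nu|\le F$.*

*Proof:* We discard the pairs with $\mu_i=0$. Let $\lambda$ be an eigenvalue of $M_\mu|_{U_\mu}$ with $\operatorname{Re}\lambda\le0$.

*Case 1: $\lambda=0$.* Let the $r$ columns of $B$ be a basis of $U_\mu$, and write $c_i=B\hat c_i$ and $\hat a_i=B^\top a_i$. In this basis $M_\mu|_{U_\mu}$ is $\sum_i\mu_i\hat c_i\hat a_i^\top$. The Cauchy–Binet formula gives

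$$0=\sum_{|S|=r}\Big(\prod_{i\in S}\mu_i\Big)\det(\hat c_i)_{i\in S}\,\det(\hat a_i)_{i\in S}.$$

Some sets $S$ have $\det(\hat c_i)_{i\in S}\ne0$, and their terms cannot all be positive. Let $\nu$ be the indicator of such a set with a nonpositive term. Then $U_\nu=U_\mu$ and $\det(M_\nu|_{U_\nu})\le0$, which excludes stability.

*Case 2: $\lambda<0$.* For a real eigenvector $v$, the vector $\lambda v$ lies in the cone generated by the vectors $(a_i^\top v)c_i$. By Carathéodory's theorem $M_\nu v=\lambda v$ for some $\nu\ge0$ with at most $F$ nonzero entries.

*Case 3: $\lambda\notin\mathbb R$.* The real and imaginary parts of an eigenvector span a plane $W$. The condition $M_\nu W\subset W$ consists of $2F-4$ homogeneous linear equations in $\nu$. The nonnegative solutions with $\mathbf 1^\top\nu=1$ form a polytope whose vertices have at most $2F-3$ nonzero entries. Hence $\mu$ is a sum of nonnegative solutions $\nu$ with at most $2F-3$ nonzero entries each.

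The traces of the corresponding maps $M_\nu|_W$ add up to $2\operatorname{Re}\lambda\le0$. If one trace is negative, then $\texttt{ExpDiv}(\nu)$ holds. Otherwise all traces vanish, and we pick $\nu$ with $M_\nu|_W\ne0$. Either this map has a nonzero eigenvalue with nonpositive real part, or it is nilpotent. In the latter case its range is a nonzero subspace of $U_\nu$ annihilated by $M_\nu$. In both cases $\texttt{Stable}(\nu)$ fails. ♢

An example that needs more than $F$ pairs must therefore diverge by oscillation. We build it around a three-dimensional system on the boundary of stability. For a $2\times2$ matrix $E$ let

$$G(E)=\begin{pmatrix}1+E_{11}&2+E_{12}&0\\E_{21}&1+E_{22}&2\\2&0&1\end{pmatrix}$$

and

$$\Delta(E)=(1+E_{11})(1+E_{22})(2-E_{21})-(2+E_{12}).$$

The matrix $G(0)$ has the eigenvalues $3$ and $\pm\mathrm i\sqrt3$. We have $\Delta(E)=\ell(E)+Q(E)-E_{11}E_{22}E_{21}$, where

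$$\ell(E)=2E_{11}+2E_{22}-E_{12}-E_{21},\qquad Q(E)=2E_{11}E_{22}-E_{21}(E_{11}+E_{22}).$$

The first lemma is a special case of the criterion for D-stability of $3\times3$ matrices (Cain, 1976).

**Lemma 1** *Let $E$ be real and sufficiently small. If $\Delta(E)>0$, then all eigenvalues of $DG(E)$ have positive real part for every positive diagonal matrix $D$. If $\Delta(E)<0$, then for some such $D$ there is an eigenvalue with negative real part.*

*Proof:* Let $g_{ij}$ be the entries of $G(E)$, and put $u=g_{11}g_{22}$ and $\delta=u-g_{12}g_{21}$. For $D=\operatorname{diag}(d_1,d_2,d_3)$ we have $\det(sI+DG(E))=s^3+k_1s^2+k_2s+k_3$ with the positive coefficients

$$k_1=d_1g_{11}+d_2g_{22}+d_3,\quad k_2=d_1d_2d_3\Big(\frac{g_{22}}{d_1}+\frac{g_{11}}{d_2}+\frac\delta{d_3}\Big),\quad k_3=d_1d_2d_3(\delta+4g_{12}).$$

By the Routh–Hurwitz criterion all roots have negative real part if $k_1k_2>k_3$, and some root has positive real part if $k_1k_2<k_3$. By the Cauchy–Schwarz inequality, in which equality is attainable,

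$$\min_D\frac{k_1k_2-k_3}{d_1d_2d_3}=(2\sqrt u+\sqrt\delta)^2-\delta-4g_{12}=4\big(\sqrt{u\delta}-(g_{12}-u)\big).$$

Both $\sqrt{u\delta}$ and $g_{12}-u$ are close to one. The minimum therefore has the sign of $u\delta-(g_{12}-u)^2=g_{12}\Delta(E)$. ♢

The second lemma locates the only possible oscillation. It rests on the equality case of the secant condition for cyclic systems (see Sontag, 2006). Let

$$\mathbb H=\{h\in\mathbb C\mid |h|^2\le\operatorname{Re}h,\ \operatorname{Im}h\le0\}$$

be the lower half-disc with diameter $[0,1]$. Put $h^0=1/(1+\mathrm i\sqrt3)$, $\zeta=e^{-2\pi\mathrm i/3}$ and $y^0=(1,\zeta,\zeta^2)^\top$.

**Lemma 2** *Suppose that $E\in\mathbb C^{2\times2}$, $h\in\mathbb H^3$ and $y\ne0$ satisfy*

$$y+\operatorname{diag}(h)\,(G(E)-I)\,y=0. \tag{2}$$

*If $E$ is sufficiently small, then $y_1\ne0$. As $E\to0$, we have $h_i\to h^0$ and $y/y_1\to y^0$, uniformly over all such solutions.*

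*Proof:* For $E=0$ the determinant of (2) is $1+8h_1h_2h_3$, and it must vanish. Write $h_i=|h_i|e^{-\mathrm i\theta_i}$ with $0\le\theta_i<\pi/2$. Then $\theta_1+\theta_2+\theta_3=\pi$ and

$$\tfrac18=\prod_i|h_i|\le\prod_i\cos\theta_i\le\cos^3(\pi/3)=\tfrac18.$$

Since $\log\cos$ is strictly concave, equality forces $h_i=h^0$ for all $i$. Now (2) gives $y=y_1y^0$. The general claim follows from the compactness of $\mathbb H^3\times\{\|y\|=1\}$. ♢

We now come to the main theorem. The idea is to attach $F-3$ further coordinates weakly to the three-dimensional system. Each of them is updated by two pairs and feeds back with a complex gain $\tau_j\in\mathbb H$. The imaginary part of the gain stabilises at first order. The real part acts only at second order, and permits divergence only if all gains are near $1/2$. A coordinate that has lost one of its two pairs cannot produce an almost real gain of this size.

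**Theorem 2** *Let $F\ge3$ and $F\le m\le2F-3$. There are $m$ pairs with $c_i\in\{e_1,\dots,e_F\}$ and $a_i\in\mathbb Q^F$ such that*

*(a) $\texttt{ExpDiv}(\mu)$ holds for some vector $\mu$ of positive integers;*

*(b) $\texttt{Stable}(\mu)$ holds for every $\mu\ge0$ with at least one zero entry;*

*(c) $\mathbf 1^\top a_i=1$, the positive entries of $a_i$ add up to at most 3, and $c_i^\top a_i\ge1/3$ if $F\ge4$.*

*Proof: Step 1: the pairs.* Let $n=F-3$ and fix rationals $1/3<\xi_1<\dots<\xi_n<1/2$. Define

$$p(\xi)=(1,\ \xi)^\top,\qquad q(\xi)=\tfrac13(1-2\xi,\ 2-\xi)^\top,\qquad P_j=p(\xi_j)q(\xi_j)^\top.$$

Expansion gives

$$\ell\big(p(\xi)q(\xi')^\top\big)=\xi-\xi' \tag{3}$$

and

$$Q\Big(\sum_jt_jP_j\Big)=\sum_j\kappa_jt_j^2+\sum_{l<j}\kappa_{jl}t_jt_l, \tag{4}$$

where $\kappa_j=\frac19\xi_j(1-2\xi_j)(3-2\xi_j+\xi_j^2)>0$ and the rationals $\kappa_{jl}$ are defined by (4).

Put $t_j^*=1/2$ for $j\le m-F$ and $t_j^*=1$ otherwise. Choose a rational $\kappa_0>0$ with $\kappa_0\le\kappa_j/32$ for $1\le j\le n$. For a small rational $\varepsilon>0$ set

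$$\beta_{jl}=\frac{\kappa_{jl}}{\xi_j-\xi_l},\qquad r=\frac14\Big(\sum_{j=1}^n\kappa_j(t_j^*)^2-\kappa_0\Big),\qquad p_j=p(\xi_j+2\varepsilon\kappa_jt_j^*),\qquad q_j=q(\xi_j).$$

We write $w=(y,v)$ with $y=(y_1,y_2,y_3)^\top$ and $v=(v_1,\dots,v_n)^\top$, and put $\hat y=(y_1,y_2)^\top$. A pair is specified by $c$ and the linear form $a^\top w$.

- The three *core pairs* have $c=e_1,e_2,e_3$. Their forms are the three components of
$$G(\varepsilon^2rI)\,y-\varepsilon\sum_jv_j\begin{pmatrix}p_j\\0\end{pmatrix}.$$
- For $1\le j\le n$, the $j$-th *coupling pair* has $c=e_{3+j}$ and the form $v_j-q_j^\top\hat y-\varepsilon\sum_{l<j}\beta_{jl}v_l$.
- For $1\le j\le m-F$, the $j$-th *damping pair* has $c=e_{3+j}$ and the form $v_j$.

These are $3+n+(m-F)=m$ pairs. Below, $O$ and $o$ refer to $\varepsilon\to0$ with the other constants of the construction fixed. All estimates are uniform in the weights, eigenvalues and eigenvectors.

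*Step 2: elimination of $v$.* For $\tau\in\mathbb H^n$ the recursion

$$v_j=\tau_j\Big(q_j^\top\hat y+\varepsilon\sum_{l<j}\beta_{jl}v_l\Big) \tag{5}$$

determines $v$ as a linear function of $\hat y$. Substitution turns the core forms into $G(E(\tau))y$. The entries of $E(\tau)$ are polynomials in $\varepsilon$ and $\tau$ with real coefficients, and

$$E(\tau)=\varepsilon^2rI-\varepsilon\sum_j\tau_jp_jq_j^\top-\varepsilon^2\sum_{l<j}\beta_{jl}\tau_j\tau_l\,p_jq_l^\top+O(\varepsilon^3). \tag{6}$$

For real $t\in[0,1]^n$, identity (3) gives

$$\ell(E(t))=\varepsilon^2\Big(4r-2\sum_j\kappa_jt_j^*t_j-\sum_{l<j}\kappa_{jl}t_jt_l\Big)+O(\varepsilon^3).$$

Moreover $Q(E(t))=\varepsilon^2Q(\sum_jt_jP_j)+O(\varepsilon^3)$. By (4) the mixed terms cancel, so that

$$\Delta(E(t))=\varepsilon^2f(t)+O(\varepsilon^3),\qquad f(t)=\sum_{j=1}^n\kappa_j(t_j-t_j^*)^2-\kappa_0. \tag{7}$$

*Step 3: proof of (a).* For small $\varepsilon$ we have $\Delta(E(t^*))<0$. By lemma 1 there is a positive diagonal $D$ such that $\det(sI+DG(E(t^*)))$ has a root with positive real part. Give the core pairs the weights in $D$, the coupling pairs the weights $Lt_j^*$, and the damping pairs the weights $L(1-t_j^*)$. Then

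$$M_\mu=\begin{pmatrix}DA_{11}&DA_{12}\\LA_{21}&LA_{22}\end{pmatrix},$$

where the blocks $A_{ij}$ do not depend on $L$, and $A_{22}$ is lower triangular with unit diagonal. The equation $A_{21}y+A_{22}v=0$ is (5) with $\tau=t^*$. Hence $A_{11}-A_{12}A_{22}^{-1}A_{21}=G(E(t^*))$, and

$$L^{-n}\det(sI+M_\mu)\longrightarrow\det\big(sI+DG(E(t^*))\big)\qquad(L\to\infty)$$

locally uniformly in $s$. By Hurwitz's theorem $\texttt{ExpDiv}(\mu)$ holds for large $L$. This property is open and invariant under positive scaling of $\mu$, so the weights can be taken to be positive integers.

*Step 4: the form of an instability.* To prove (b), assume that $\texttt{Stable}(\mu)$ fails. We show that all weights are positive. There is a nonzero $w=(y,v)$ in the complexification of $U_\mu$ with

$$M_\mu w=-sw,\qquad\operatorname{Re}s\ge0.$$

After conjugation we may assume $\operatorname{Im}s\ge0$. Denote the core, coupling and damping weights by $d_i$, $\mu_j'$ and $\mu_j''$, with $\mu_j''=0$ for $j>m-F$. Put

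$$h_i=\frac{d_i}{s+d_i},\qquad\tau_j=\frac{\mu_j'}{s+\mu_j'+\mu_j''},$$

where a fraction with numerator zero is read as zero. All these numbers lie in $\mathbb H$.

If all pairs that update a coordinate have weight zero, then that coordinate of $w$ vanishes, by the definition of $U_\mu$. With this observation the eigenvalue equation yields (5), and it yields (2) with $E=E(\tau)$. By (5), $y=0$ would imply $v=0$. Thus $y\ne0$.

Since $E(\tau)=O(\varepsilon)$, lemma 2 applies. For small $\varepsilon$ it shows that all $d_i$ are positive and that $s/d_1=1/h_1-1=\mathrm i\sqrt3+o(1)$. After scaling to $y_1=1$ we therefore have

$$s\ne0,\qquad\sin(\arg s)\ge\tfrac12,\qquad\hat y=\hat y^0+o(1),\quad\text{where }\hat y^0=(1,\zeta)^\top. \tag{8}$$

*Step 5: the gains are almost real.* Write $\tau_j=t_j-\mathrm i\eta_j$ with $t_j\in[0,1]$ and $\eta_j\in[0,1/2]$, and let $\eta=\sum_j\eta_j$. By (6), $E(\tau)+\varepsilon\sum_j\tau_jP_j$ is $\varepsilon^2$ times a polynomial. Hence

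$$E(\tau)-E(t)=\mathrm i\varepsilon\sum_j\eta_jP_j+O(\varepsilon^2\eta). \tag{9}$$

By (8) the real and imaginary parts of $\hat y$ are close to a fixed basis of $\mathbb R^2$. There is thus a *real* matrix $Z=O(\varepsilon\eta)$ with $Z\hat y=(E(\tau)-E(t))\hat y$. With $D=\operatorname{diag}(d_i)$ it satisfies $DG(E(t)+Z)y=-sy$. Lemma 1 now gives

$$\Delta(E(t)+Z)\le0. \tag{10}$$

For every real $2\times2$ matrix $Y$,

$$2(\hat y^0)^*Y\hat y^0=\ell(Y)-\mathrm i\sqrt3\,(Y_{12}-Y_{21}). \tag{11}$$

For $Y=P_j$ we have $Y_{12}-Y_{21}=\frac23(1-\xi_j+\xi_j^2)\ge\frac12$. From (8) and (9),

$$Z\hat y^0=\mathrm i\varepsilon\sum_j\eta_jP_j\hat y^0+o(1)\,\varepsilon\eta.$$

We multiply by $2(\hat y^0)^*$ and take real parts. By (11) this gives $\ell(Z)\ge(\sqrt3/2-o(1))\,\varepsilon\eta$. Furthermore,

$$\Delta(E(t)+Z)=\Delta(E(t))+\ell(Z)+O(\varepsilon^2\eta).$$

Together with (7) and (10) we obtain, for small $\varepsilon$ and a constant $K$ independent of $\varepsilon$ and $\mu$,

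$$\varepsilon^2f(t)+\tfrac12\varepsilon\eta\le K\varepsilon^3.$$

Because $f\ge-\kappa_0$, it follows that $\eta=O(\varepsilon)$. Because $\eta\ge0$, it also follows that $\kappa_j(t_j-t_j^*)^2\le\kappa_0+K\varepsilon\le2\kappa_0$. Hence

$$|t_j-t_j^*|\le\tfrac14\qquad(1\le j\le n). \tag{12}$$

*Step 6: no pair can be missing.* The core weights are positive by step 4. By (12) every $\tau_j$ is nonzero, so the coupling weights are positive. Suppose that $\mu_j''=0$ for some $j\le m-F$. Then $\tau_j=1/(1+s/\mu_j')$, and (12) gives $1/4\le t_j\le3/4$. With (8),

$$\eta_j=|\tau_j|\,|1-\tau_j|\,\sin(\arg s)\ge\tfrac1{32}.$$

For small $\varepsilon$ this contradicts $\eta=O(\varepsilon)$. This proves (b).

*Step 7: proof of (c).* At $\varepsilon=0$ the coefficient sums of the core, coupling and damping forms are $3$, $\xi_j$ and $1$. The sums of their positive coefficients are $3$, $1$ and $1$. For small $\varepsilon$ we may therefore divide every form by its coefficient sum. This only rescales the weights by positive rationals, so (a) and (b) persist. As $\xi_j>1/3$, the first two claims of (c) follow.

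At $\varepsilon=0$ the number $c_i^\top a_i$ is $1/\xi_j$ for a coupling pair and $1$ for a damping pair. For the third core pair it is $1/3$ for all $\varepsilon$. For the first two core pairs it is $(1+O(\varepsilon^2))/(3-\varepsilon\omega+O(\varepsilon^2))$, with $\omega=n$ and $\omega=\sum_j\xi_j$ respectively. If $n\ge1$, this exceeds $1/3$ for small $\varepsilon$. ♢

Properties (a) and (b) can also be achieved with $m=F\le2$. For $F=1$ take $c_1=1$ and $a_1=-1$. For $F=2$ take $c_i=e_i$, $a_1=(1,-2)^\top$ and $a_2=(-2,1)^\top$. Thus $N(F)$ is optimal for every $F$.

A simple example shows that theorem 1 needs the freedom to reweight. Let $g_i^\top$ be the rows of $G(0)$, and for any $m\ge3$ take the pairs $(e_1,g_1)$, $(e_2,g_2)$ and $m-2$ copies of $(e_3,g_3/(m-2))$. With unit weights $M_\mu=G(0)$, which is not stable. A subcollection with unit weights has the matrix $DG(0)$ for a diagonal $D\ge0$. By lemma 2, applied as in step 4, it can be unstable only if $d_1=d_2=d_3>0$, and this requires all $m$ pairs. Without reweighting there is thus no bound, even for $F=3$.

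## 3. Application to Reinforcement Learning

Let $\varphi(x)\in\mathbb R^F$ be the feature vector of state $x$, so that its value is approximated by $\varphi(x)^\top w$. Let $\gamma\in(0,1)$ be the discount factor. In the framework of (Schoknecht & Merke, 2003), a transition $x_i\to z_i$ with reward $\rho_i$ contributes to (1) the pair

$$c_i=c(x_i,z_i),\qquad a_i=\varphi(x_i)-\gamma\varphi(z_i),$$

where the function $c$ defines the algorithm. If $\mu$ is a probability vector, then (1) also describes the mean iterate when transitions are replayed independently with probabilities $\mu_i$.

We say that an algorithm *converges* on a weighted set of transitions if $\texttt{Stable}(\mu)$ holds. By proposition 1 this means convergence for small step sizes, all rewards and all start values. Theorem 1 gives the following test.

**Corollary 1** *An algorithm of this form with $F$ features converges on all finite weighted sets of transitions if and only if it converges on all weighted sets of at most $N(F)$ transitions.*

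We call a set of transitions a *minimal counterexample* if $\texttt{ExpDiv}$ holds for some positive integer weights, while the algorithm converges on every proper subset under all weights. By theorem 1 such a set has at most $N(F)$ elements.

To transfer theorem 2 we use a change of coordinates. Let $X$ be invertible and suppose that

$$\tilde c_i=Xc_i,\qquad X^\top\tilde a_i=(1-\gamma)a_i. \tag{13}$$

Then $X^{-1}\tilde M_\mu X=(1-\gamma)M_\mu$ and $\tilde U_\mu=XU_\mu$. The pairs $(\tilde c_i,\tilde a_i)$ therefore inherit properties (a) and (b).

For grid based approximators we use the hat functions of a single simplex with $F$ nodes. A state is identified with its barycentric coordinates, so that $\varphi(x)=x$ with $x\ge0$ and $\mathbf 1^\top x=1$.

### 3.1. TD(0) Algorithm

The TD(0) algorithm is given by $c(x,z)=\varphi(x)$.

**Corollary 2** *Let $F\le m\le N(F)$. For every $\gamma\in(0,1)$ there is an approximator with $F$ features on which TD(0) has a minimal counterexample with $m$ transitions. If $F\ge3$ and $\gamma\ge1-1/(12F)$, the hat functions of a single simplex can serve as the features.*

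*Proof:* Take the pairs of theorem 2, or those given after it if $F\le2$. Introduce start states with the feature vectors $e_1,\dots,e_F$, and for each pair a successor with $\varphi(z_i)=(c_i-a_i)/\gamma$. This realises the pairs exactly.

For the second claim let $X=\frac12(I+\mathbf 1\mathbf 1^\top/F)$ and

$$x_i=Xc_i,\qquad\tilde a_i=(1-\gamma)(2a_i-\mathbf 1/F),\qquad z_i=(x_i-\tilde a_i)/\gamma.$$

By property (c), $\mathbf 1^\top\tilde a_i=1-\gamma$. Hence (13) holds and $\mathbf 1^\top x_i=\mathbf 1^\top z_i=1$. The entries of $x_i$ are at least $1/(2F)$, and those of $\tilde a_i$ are at most $6(1-\gamma)\le1/(2F)$. So $x_i$ and $z_i$ lie in the simplex. ♢

### 3.2. Uniform RL Algorithm

The uniform RL algorithm uses $c(x,z)=\psi(x)$, the probability vector that is uniform on the nonzero entries of $\varphi(x)$. It converges for every single transition (Merke & Schoknecht, 2002). On a simplex with two nodes it can fail for $N(2)=2$ transitions, through a linear drift (Merke & Schoknecht, 2004). On larger simplices we obtain exponential divergence that needs $N(F)$ transitions.

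**Corollary 3** *Let $F\ge4$, $F\le m\le2F-3$ and $1-1/(3F)\le\gamma<1$. On a single simplex with $F$ nodes the uniform RL algorithm has a minimal counterexample with $m$ transitions.*

*Proof:* The matrix $X=(\mathbf 1\mathbf 1^\top-I)/(F-1)$ is invertible. For a pair $(e_j,a)$ from theorem 2 put

$$\tilde a=(1-\gamma)\big(\mathbf 1-(F-1)a\big).$$

Then $\mathbf 1^\top\tilde a=1-\gamma$ and $X^\top\tilde a=(1-\gamma)a$. Split $\tilde a=\tilde a^+-\tilde a^-$ into its positive and negative parts. By property (c), the $j$-th entry of $\tilde a^+$ is zero and

$$\mathbf 1^\top\tilde a^-\le3(F-1)(1-\gamma)<\gamma.$$

With $\omega=\gamma-\mathbf 1^\top\tilde a^->0$ define

$$x=\tilde a^++\omega Xe_j,\qquad z=(\tilde a^-+\omega Xe_j)/\gamma.$$

Both points lie in the simplex, and $x-\gamma z=\tilde a$. The only zero entry of $x$ is the $j$-th, so $\psi(x)=Xe_j$. This establishes (13). ♢

### 3.3. Arbitrary Transitions

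Corollaries 2 and 3 do not exclude a smaller counterexample made of other transitions between the same states. We now allow every such transition, and show that the number in corollary 1 must still grow linearly with $F$.

**Theorem 3** *Let $\gamma\in(0,1)$ and $n\ge1$. There are an integer $m$ with $n\sqrt{1-\gamma^2}\le m\le n$ and a finite state space with at most $m+2$ features such that TD(0) converges on every weighted set of fewer than $m$ transitions between these states, but not on every weighted set of $m$ transitions.*

*Proof:* Let $l$ be the largest integer strictly below $n\sqrt{1-\gamma^2}$, and let $\beta=1/(\gamma n)$. Choose $\eta_0>0$ such that

$$\gamma+2\eta_0<1,\qquad\theta:=l\beta(\gamma+\eta_0)<\sqrt{1-\gamma^2}.$$

Put $R=\sqrt{2\beta/\eta_0}$. We start with the states $0,1,\dots,n$ and the linearly independent feature vectors

$$\varphi(0)=Re_0+\beta(e_1+\dots+e_n),\qquad\varphi(j)=e_j\quad(1\le j\le n).$$

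Write $\Lambda=\|\varphi(0)\|^2=R^2+n\beta^2$. For the $n$ transitions $j\to0$ with unit weights, $M_\mu$ annihilates $e_1+\dots+e_n\in U_\mu$. So TD(0) does not converge on this set.

Suppose that it fails on a weighted set of at most $l$ transitions, and let $S$ be the set of their start states. Then $M_\mu w=-sw$ with $\operatorname{Re}s\ge0$ for some nonzero $w=\sum_xu_x\varphi(x)$, where $u_x=0$ outside $S$. The values $V_x=\varphi(x)^\top w$ are

$$V_j=u_j+\beta u_0\quad(j\ge1),\qquad V_0=\Lambda u_0+\beta\sum_{j\ge1}u_j. \tag{14}$$

They do not all vanish, so we may scale to $\max_x|V_x|=1$. Let $d_x$ be the total weight of the transitions leaving $x\in S$. Comparing coefficients of $\varphi(x)$ in the eigenvalue equation shows that $V_x+(s/d_x)u_x$ is $\gamma$ times an average of successor values. Thus

$$|V_x+(s/d_x)u_x|\le\gamma\qquad(x\in S). \tag{15}$$

Let $\eta=\beta|u_0|$. Since $|1+s/d_j|\ge1$ for $j\in S$, (14) and (15) give $|u_j|\le\gamma+\eta$ for all $j\ge1$. At most $l$ of these numbers are nonzero, so (14) gives $\Lambda|u_0|\le1+l\beta(\gamma+\eta)$. Consequently

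$$R^2\eta\le(\Lambda-l\beta^2)\eta\le\beta(1+l\beta\gamma)\le2\beta,$$

that is, $\eta\le\eta_0$. Hence $|V_j|\le\gamma+2\eta_0<1$ for $j\ge1$, and we may assume $V_0=1$.

Now (14) yields $|\Lambda u_0-1|\le\theta<1$. Therefore $u_0\ne0$, so that $0\in S$, and $\operatorname{Re}u_0/|u_0|\ge\sqrt{1-\theta^2}>\gamma$. It follows that

$$|1+(s/d_0)u_0|\ \ge\ \operatorname{Re}\frac{(1+(s/d_0)u_0)\,\bar u_0}{|u_0|}\ \ge\ \frac{\operatorname{Re}u_0}{|u_0|}\ >\ \gamma,$$

in contradiction to (15).

The smallest size $m$ of a weighted set on which TD(0) fails thus satisfies $l<m\le n$. It remains to reduce the number of features. Fix such a set of size $m$. For $w\in U_\mu$, all states $j\ge1$ that are not start states have the same value $\beta u_0$. If any of them occur as successors, we may redirect those transitions to a single one of them without changing $M_\mu|_{U_\mu}$.

Keep this state, state $0$ and the start states, and delete all others. At most $m+2$ states remain. Express their feature vectors in an orthonormal basis of their span. This preserves inner products, and hence preserves stability and instability of every weighted set of transitions between them. ♢

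For every fixed $\gamma$, theorem 3 provides infinitely many $m$ for which convergence on arbitrary $m-1$ transitions does not imply convergence on $m$. If $\gamma^2<(2n-1)/n^2$, then necessarily $m=n$. So every $m$ occurs for a suitable discount factor.

## 4. Conclusions

We have determined how far the step from one transition to two in (Merke & Schoknecht, 2004) can be continued. For synchronous algorithms of the form (1) with $F$ features, the largest size of a minimal counterexample is exactly $\max\{F,2F-3\}$. TD(0) attains this size with suitable features for every discount factor in $(0,1)$. The uniform RL algorithm attains it on one simplex for $F\ge4$ and $\gamma\ge1-1/(3F)$. Failures caused by real eigenvalues, including the linear drift of the original counterexample, are always visible on $F$ transitions. The additional $F-3$ transitions are needed only for oscillations.

If all transitions between the given states are admitted, the smallest set on which TD(0) fails can have at least $F-2$ elements for infinitely many $F$, and for $F\ge3$ it never has more than $2F-3$. We have not determined the exact value in this setting.
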